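# The Price of Few Auxiliary Variables in Scenario-Separable Reformulations of Distributionally Robust Multistage Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the mean-CVaR reformulation of Huang, Zhou, and Guan can be extended. It uses one auxiliary state variable to split a worst-case expectation into convex terms that each involve a single scenario. We study all reformulations of this form with $k$ auxiliary variables and $R$ scenarios per stage. One variable represents exactly the box-constrained ambiguity sets. For Wasserstein balls of small radius in any finite metric, clustering gives the best outer approximation, up to constant factors in the radius and in $k$. Our main result concerns ambiguity sets built from $N$ samples that are 95% confidence regions for distributions of bounded density. For every class of costs, the conservatism forced by $k$ variables is $\min\{1,\sqrt{R/N}\}$ times the Kolmogorov $k$-width of the class. Up to a factor $O(\sqrt{\log R})$ and constant factors in $k$ and in the failure probability, this is the only additional loss. For single-reservoir hydrothermal scheduling with a fixed horizon and such confidence regions, order $\min\{R,N\}^{1/4}$ variables are necessary and sufficient for error $O(N^{-1/2})$.

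## 1 Introduction

Distributionally robust multistage stochastic programs replace the expectation at each stage by its worst case over an ambiguity set. Huang, Zhou, and Guan [10] take this set to be an $L_\infty$ ball around the empirical distribution. Building on [11, 19], they write the worst case as a combination of an expectation and a conditional value at risk (CVaR). This adds one state variable and leaves a sum of terms that each involve one scenario. They solve the resulting recursion by stochastic dual dynamic programming (SDDP), following [21], and prove consistency for a fixed finite support.

The same device applies to other sets. Divergence balls need at most two auxiliary variables [3]. Guigues, Shapiro, and Cheng [9] develop SDDP with statistical upper bounds for risk measures $\inf_u\mathbb E[\Psi(Z,u)]$ with $\Psi$ convex and monotone. The dimension of $u$ matters when $u$ is part of the state, since the standard iteration bounds for SDDP are exponential in the state dimension [12, 23]. These works do not determine which sets can be represented in a given dimension, or what is lost by keeping the dimension small.

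The closest lower bounds that we know come from elicitation theory. Embrechts, Mao, Wang, and Wang [6] characterize CVaR among coherent Bayes risks of scalar estimators, under a continuity condition. Frongillo and Kash [8] bound the dimension needed to elicit a Bayes risk. Ramaswamy and Agarwal [17] and Finocchiaro, Frongillo, and Waggoner [7] bound the dimension of convex surrogate losses. These results concern one loss that is exact for a whole family of distributions. Here the reformulation may be redesigned for each data set, may treat each scenario differently, and may be approximate. Scenario reduction [1, 20] addresses a related question, but it limits the number of scenarios, whereas we keep them all.

Our contribution starts from a structural fact: a set that is representable with $k$ variables contains a box cut by $k$ linear equations, with side lengths determined by the variability of its coordinates. We use this fact and its proof to characterize the case $k=1$, to count the variables needed by two standard models, and to determine how well small Wasserstein balls can be approximated. We then prove a lower bound on the conservatism of every confidence region with $k$ variables, for an arbitrary class of costs. For distributions of bounded density, the box of [10] combined with constraints on $k$ moments nearly attains it. For Lipschitz and for convex Lipschitz costs on a grid, we remove the logarithmic gap.

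Two restrictions should be kept in mind. First, our bounds concern scenario-separable reformulations. They do not apply to methods that compute a worst-case distribution in the backward pass [14], or to Wasserstein duals whose terms involve several scenarios [5]. Second, the statistical bounds concern sets that cover the true distribution, and not smaller sets calibrated to one objective [4].

Section 2 develops the structure of the reformulations. Section 3 proves the trade-off between data and auxiliary variables, and Section 4 applies it to hydrothermal scheduling. Section 5 concludes.

## 2 Scenario-Separable Reformulations

In this section, we define the reformulations and study them for a given ambiguity set.

Let $\Delta$ be the probability simplex on $R\ge2$ scenarios. An *ambiguity set* is a nonempty compact convex set $\mathcal D\subseteq\Delta$. Its worst-case expectation is $\rho_{\mathcal D}(z)=\max_{p\in\mathcal D}p\cdot z$. We let $\kappa(\mathcal D)$ be the least $k\ge0$ for which there are convex functions $\varphi_r:\mathbb R\times\mathbb R^k\to\mathbb R\cup\{+\infty\}$ with

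$$
\rho_{\mathcal D}(z)=\inf_{u\in\mathbb R^k}\sum_{r=1}^R\varphi_r(z_r,u)\qquad\text{for all }z\in\mathbb R^R.\tag{1}
$$

In a multistage program, $z_r$ is the recourse cost $Q_{t+1}(x_t,\xi^r)$. The sum in (1) is then a cost-to-go function of the enlarged state $(x_t,u_t)$. For the bounds $l\le p\le h$, the reformulation of [10] is

$$
\varphi_r(z_r,u)=\frac{1-\sum_s l_s}{R}\,u+l_rz_r+(h_r-l_r)[z_r-u]^+ .
$$

Every set has $\kappa(\mathcal D)\le R-1$. Indeed, the first $R-1$ functions can force $u_r=z_r$, and the last can evaluate $\rho_{\mathcal D}$.

### 2.1 Equivalent Reformulations

Our constructions use the following application of Lagrangian duality.

**Proposition 1.** *Let $0\le l\le h$, let $g_{jr}:\mathbb R\to\mathbb R$ be convex, and put*

$$
K=\Big\{p:\ l\le p\le h,\ \ \sum_r g_{jr}(p_r)\le0,\ \ j=1,\dots,J\Big\}.
$$

*Let $\mathcal D\subseteq K$ be an ambiguity set, and let $V\subseteq\mathbb R^R$ be a subspace containing the constant vectors. Then $\mathcal D'=K\cap(\mathcal D+V^\perp)$ is an ambiguity set containing $\mathcal D$, and $\kappa(\mathcal D')\le\dim V+J$. For all $z$ and all $v\in V$,*

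$$
\rho_{\mathcal D'}(z)\le\rho_{\mathcal D}(z)+\max_{p,p'\in K}(z-v)\cdot(p-p').\tag{2}
$$

*Proof.* For $p\in\mathcal D'$, choose $p'\in\mathcal D$ with $p-p'\in V^\perp$. Then $p\in\Delta$ and $z\cdot p=z\cdot p'+(z-v)\cdot(p-p')$, which gives (2).

By separation, $p\in\mathcal D+V^\perp$ if and only if $v\cdot p\le\rho_{\mathcal D}(v)$ for all $v\in V$. The minimax theorem on the compact box therefore yields

$$
\rho_{\mathcal D'}(z)=\inf_{v\in V,\ \lambda\ge0}\ \sum_r\Big[\frac{\rho_{\mathcal D}(v)}R+\max_{l_r\le p_r\le h_r}\Big\{(z_r-v_r)p_r-\sum_j\lambda_jg_{jr}(p_r)\Big\}\Big].
$$

Each summand is convex in $(z_r,v,\lambda)$. ∎

These summands are also nondecreasing in $z_r$, as SDDP requires. Our lower bounds do not need monotonicity.

The next proposition is a partial converse. Its use of multipliers that sum to zero is related to the dimension arguments in [7, 17] and to the Shapley–Folkman argument in [2].

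**Proposition 2.** *Let $\kappa(\mathcal D)\le k$, and let $P$ be a random element of $\mathcal D$ with finitely many values.*

*(a) There are functions $Y_1,\dots,Y_R$ of $P$, with values in $\mathbb R^k$ and $\sum_rY_r=0$, that have the following property. If $\mu_1,\dots,\mu_R$ are nonnegative random variables with mean one and $\sum_r\mathbb E[\mu_rY_r]=0$, then $(\mathbb E[\mu_rP_r])_{r=1}^R\in\mathcal D$.*

*(b) Put $w_r=\min_{s\in\mathbb R}\mathbb E|P_r-s|$. There is a subspace $V$ of dimension at most $k$ such that*

$$
\mathbb EP+\{x\in V^\perp:\ |x_r|\le w_r\text{ for all }r\}\subseteq\mathcal D.\tag{3}
$$

*Consequently, for every $z$,*

$$
\rho_{\mathcal D}(z)\ge z\cdot\mathbb EP+\min_{v\in V}\sum_rw_r|z_r-v_r|.\tag{4}
$$

*Proof.* (a) Let $U$ be the set of $u$ at which the sum in (1) is finite for some $z$. It is nonempty and convex. Fix $p\in\mathcal D$, and define

$$
\psi_r(u)=\inf_{s\in\mathbb R}\{\varphi_r(s,u)-p_rs\}
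$$

on $U$, with $\psi_r=+\infty$ elsewhere. On $U$, each $\psi_r$ is less than $+\infty$, and $\sum_r\psi_r\ge0$ because $\rho_{\mathcal D}(z)\ge p\cdot z$. Thus the $\psi_r$ are proper convex functions with the same domain.

For proper convex functions whose domains share a relative interior point, the conjugate of the sum is the infimal convolution of the conjugates [18, Theorem 16.4]. Evaluating at zero gives vectors $y_r$ with $\sum_ry_r=0$ and $\psi_r^*(y_r)<\infty$. We do this for each value of $P$. This defines $Y_r$ and a finite constant $\beta$ with

$$
\varphi_r(s,u)\ge P_rs+Y_r\cdot u-\beta\qquad(s\in\mathbb R,\ u\in U).
$$

Set $s=z_r$, multiply by $\mu_r$, take expectations, and sum over $r$. The terms in $u$ cancel. With $q_r=\mathbb E[\mu_rP_r]$, we obtain $\rho_{\mathcal D}(z)\ge q\cdot z-R\beta$ for all $z$. Positive homogeneity removes the constant, so $q\in\mathcal D$.

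(b) Let $s_r$ be a median of $P_r$ and let $\zeta_r=\operatorname{sign}(P_r-s_r)$. On the event $P_r=s_r$, choose the value of $\zeta_r$ in $[-1,1]$ so that $\mathbb E\zeta_r=0$. Then $\mathbb E[\zeta_rP_r]=w_r$.

For $|x_r|\le w_r$, take $\mu_r=1+x_r\zeta_r/w_r$, with $\mu_r=1$ if $w_r=0$. We have $\mathbb E[\mu_rP_r]=\mathbb EP_r+x_r$. The condition in (a) consists of $k$ homogeneous linear equations in $x$, and we let $V$ be the span of their coefficient vectors. This proves (3). Inequality (4) follows by linear programming duality. ∎

**Theorem 1.** *(a) We have $\kappa(\mathcal D)\le1$ if and only if $\mathcal D=\{p\in\Delta:l\le p\le h\}$ for some $l,h$.*

*(b) Let $f\in\Delta$ and $0<d\le\min_rf_r/2$. The Kolmogorov ball $\{p\in\Delta:\max_s|\sum_{r\le s}(p_r-f_r)|\le d\}$ has $\kappa=\lfloor R/2\rfloor$.*

*(c) Let $R\ge3$, let $f\in\Delta$ be positive, and let $0<\lambda\le1$. The ambiguity set of the mean-semideviation $f\cdot z+\lambda\sum_rf_r[z_r-f\cdot z]^+$ has $\kappa=R-1$.*

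*Proof.* (a) Sufficiency is the reformulation of [10], or Proposition 1 with $J=0$ and $\dim V=1$.

For necessity, let $l\le p\le h$ be the smallest box containing $\mathcal D$. Let $P$ be uniform on a finite subset of $\mathcal D$ that attains all these bounds. On tuples $\zeta=(\zeta_r)$ of mean-zero functions of $P$, consider the linear functionals

$$
A(\zeta)=\sum_r\mathbb E[\zeta_rY_r],\qquad A'(\zeta)=\sum_r\mathbb E[\zeta_rP_r].
$$

If $A(\zeta)=0$, Proposition 2(a) applies to $\mu=1+\varepsilon\zeta$ for small $\varepsilon>0$. The resulting vector lies in $\Delta$, so $A'(\zeta)=0$. Hence $A'$ is a multiple of $A$.

If $A'=0$, every $P_r$ is constant and $\mathcal D$ is a point. Otherwise the two functionals have the same kernel. Any $q\in\Delta$ with $l\le q\le h$ can be written as $q_r=\mathbb E[\mu_rP_r]$ with $\mu_r\ge0$ of mean one. Then $A'(\mu-1)=0$, so $A(\mu-1)=0$ and $q\in\mathcal D$.

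For (b) and (c), suppose that a face of $\mathcal D$ of dimension $j$ contains two points that differ in $n$ coordinates. Let $P$ be uniform on these points. The set in (3) has dimension at least $n-k$. It is symmetric about a point of the face, so it lies in the face. Thus $\kappa(\mathcal D)\ge n-j$.

(b) The first $R-1$ partial sums of $p-f$ identify the ball with $[-d,d]^{R-1}$. Fixing the even-indexed sums at $d$ gives a face with $j=\lfloor R/2\rfloor$ and $n=2j$. For the upper bound, summation by parts gives

$$
\rho_{\mathcal D}(z)=f\cdot z+d\sum_{r<R}|z_r-z_{r+1}|.
$$

Let $u$ hold copies of the even-indexed costs, and assign each absolute value to its odd-indexed scenario.

(c) The set consists of the vectors $p_r=f_r(1+\lambda(g_r-f\cdot g))$ with $g\in[0,1]^R$. Choose $z$ so that only $z_1$ equals $f\cdot z$. On the face exposed by $z$, only $g_1$ is free, and changing $g_1$ changes every $p_r$. Hence $j=1$ and $n=R$. ∎

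### 2.2 Approximate Reformulations

Suppose that the scenarios carry a metric, and let $\delta_r$ be the distance from $r$ to its nearest neighbor. The Wasserstein ball around $f$ is

$$
\mathcal B_d=\{p\in\Delta:\ z\cdot(p-f)\le d\text{ for every 1-Lipschitz }z\}.
$$

Let $\gamma_k$ be the infimum of those $\gamma\ge1$ for which some $\mathcal D$ satisfies $\kappa(\mathcal D)\le k$ and $\mathcal B_d\subseteq\mathcal D\subseteq\mathcal B_{\gamma d}$. We compare it with the clustering radius

$$
\Lambda_k=\min_{1\le|S|\le k}\ \max_r\ \operatorname{dist}(r,S)/\delta_r .
$$

**Theorem 2.** *For every finite metric, every $k\ge2$, and $0<d\le\min_rf_r\delta_r$,*

$$
\Lambda_{2k}/4\le\gamma_k\le1+4\Lambda_{k-1}.
$$

*Proof.* For the upper bound, choose optimal centers for $\Lambda_{k-1}$ and assign each scenario to a nearest center. Let $V$ consist of the vectors that are constant on each cluster, and let

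$$
K=\Big\{p\in[0,1]^R:\sum_r\delta_r|p_r-f_r|\le2d\Big\}.
$$

Every vector with entries $\pm\delta_r/2$ is 1-Lipschitz, so $\mathcal B_d\subseteq K$. Every 1-Lipschitz $z$ has an approximation $v\in V$ with $|z_r-v_r|\le\Lambda_{k-1}\delta_r$. Proposition 1 now gives the bound.

For the lower bound, it suffices to show that $\gamma_k\ge\lambda/4$ whenever $1\le\lambda<\Lambda_{2k}$. We use the greedy procedure of Plesník [16]. Scan the scenarios in order of increasing $\delta_r$, and keep $r$ if its distance to every previously kept scenario exceeds $\lambda\delta_r$. More than $2k$ scenarios are kept, since otherwise $\Lambda_{2k}\le\lambda$. Let $S$ consist of $2k$ of them. Distinct $r,s\in S$ satisfy

$$
\operatorname{dist}(r,s)>\lambda\max\{\delta_r,\delta_s\}.\tag{5}
$$

In particular, a nearest neighbor $r'$ of $r\in S$ lies outside $S$.

The assumption on $d$ gives $f\pm d(e_r-e_{r'})/\delta_r\in\mathcal B_d$, where $e_r$ is a unit vector. Averaging over $S$ with a common sign gives two points of $\mathcal B_d$. Let $P$ be uniform on them. Then $\mathbb EP=f$ and $w_r=d/(2k\delta_r)$ for $r\in S$.

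Let $\mathcal D\supseteq\mathcal B_d$ have $\kappa(\mathcal D)\le k$. The vectors $x$ in (3) that are supported on $S$ form a polytope. At a vertex, at least $k$ coordinates in $S$ satisfy $|x_r|=w_r$. By (5), the function $z_r=\operatorname{sign}(x_r)\lambda\delta_r/2$ is 1-Lipschitz on $S$, so it has a 1-Lipschitz extension to all scenarios. We have $f+x\in\mathcal D$ and $z\cdot x\ge\lambda d/4$. ∎

On a regular grid of fixed dimension $m$, it follows that $\gamma_k$ has order $(R/k)^{1/m}$ for $2\le k\le R$ and these radii.

## 3 Convergence Analysis

In this section, the ambiguity set may be designed freely from the data. We determine how conservative it must be when $k$ is limited.

**Assumption 1.** *We observe $N$ independent samples from an unknown distribution in $\mathcal F=\{f\in\Delta:f_r\le b/R\text{ for all }r\}$, where $b\ge2$ is known.*

A *rule of level $\alpha$* maps the sample to an ambiguity set $\widehat{\mathcal D}$ so that $\mathbb P_f(f\in\widehat{\mathcal D})\ge1-\alpha$ for all $f\in\mathcal F$. For a nonempty class $\mathcal Z\subseteq\mathbb R^R$ of cost vectors, its *conservatism* is

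$$
\sup_{f\in\mathcal F}\ \mathbb E_f\sup_{z\in\mathcal Z}\big[\rho_{\widehat{\mathcal D}}(z)-f\cdot z\big]^+ .
$$

Let $G_k(\alpha)$ be the infimum of this quantity over rules of level $\alpha$ that always satisfy $\kappa(\widehat{\mathcal D})\le k$. Let $G_\infty(\alpha)$ be the infimum without the restriction on $\kappa$. Our lower bounds also apply to rules that must be valid on all of $\Delta$.

We write $\hat f$ for the empirical distribution and put

$$
\eta=\min\{1,\sqrt{R/N}\},\qquad
\omega_k(\mathcal Z)=\inf_{\dim V\le k}\ \sup_{z\in\mathcal Z}\ \min_{v\in V}\frac{\|z-v\|_1}R .
$$

The second quantity is the Kolmogorov $k$-width of $\mathcal Z$ in the normalized $L_1$ norm [15].

### 3.1 General Cost Classes

We use a hypercube prior, as in Assouad's method [22]. Let $M=\lfloor R/2\rfloor$ and $a=\eta/20$. Draw $\sigma$ uniformly from $\{\pm1\}^M$, and set

$$
f_{2i-1}=(1+a\sigma_i)/R,\qquad f_{2i}=(1-a\sigma_i)/R.\tag{6}
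$$

If $R$ is odd, set $f_R=1/R$. Call pair $i$ *undecided* if its posterior mean $\bar\sigma_i=\mathbb E[\sigma_i\mid\text{sample}]$ satisfies $|\bar\sigma_i|\le1/4$. Let $I$ be the set of scenarios in undecided pairs.

**Proposition 3.** *Consider a rule of level $\alpha\le1/20$ with $\kappa(\widehat{\mathcal D})\le k$. Under the prior (6), the following holds with probability at least $3/5$. At least half of the pairs are undecided, and there is a subspace $V$ of dimension at most $k$, depending on the sample, such that for all $z$,*

$$
\mathbb E\big[\mathbf 1\{f\in\widehat{\mathcal D}\}\,(\rho_{\widehat{\mathcal D}}(z)-f\cdot z)\ \big|\ \text{sample}\big]\ge\frac{\eta}{80R}\min_{v\in V}\sum_{r\in I}|z_r-v_r|.\tag{7}
$$

*Proof.* Let $X_i$ be the number of observations of scenario $2i-1$ minus that of scenario $2i$. The likelihood factorizes over the pairs, so $\bar\sigma_i=\tanh(X_i\operatorname{artanh}a)$. Since $a\le1/20$ and $a^2N/R\le1/400$,

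$$
\mathbb E\bar\sigma_i^2\le1.01\,a^2\,\mathbb EX_i^2\le1.01\,a^2\Big(\frac{2N}R+\frac{4a^2N^2}{R^2}\Big)<\frac1{160}.
$$

Each pair is therefore undecided with probability at least $9/10$. By Markov's inequality, at least half of the pairs are undecided with probability at least $4/5$.

Let $\pi$ be the posterior probability that $f\in\widehat{\mathcal D}$. Since $\mathbb E[1-\pi]\le1/20$, we have $\pi\ge3/4$ with probability at least $4/5$.

Fix a sample for which both events hold. Let $P$ have the posterior law of $f$ conditioned on $f\in\widehat{\mathcal D}$. The left side of (7) equals $\pi(\rho_{\widehat{\mathcal D}}(z)-z\cdot\mathbb EP)$.

For $r\in I$, the coordinate $f_r$ has two values that differ by $2a/R$, each with posterior probability at least $3/8$. Each occurs jointly with $f\in\widehat{\mathcal D}$ with posterior probability at least $1/8$. Hence

$$
\pi w_r\ge\frac18\cdot\frac{2a}R=\frac\eta{80R},
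$$

and (4) proves (7). ∎

**Theorem 3.** *Under Assumption 1, for every class $\mathcal Z$, every $k\ge1$, and $0<\alpha\le1/20$,*

$$
\max\Big\{G_\infty(\alpha),\ \frac{\eta\,\omega_{2k+1}(\mathcal Z)}{3200}\Big\}\le G_k(\alpha)\le G_\infty(\alpha/2)+6b\sqrt{\ln(4R/\alpha)}\ \eta\,\omega_{k-1}(\mathcal Z).
$$

*Proof.* Clearly $G_k(\alpha)\ge G_\infty(\alpha)$. Consider an admissible rule with finite conservatism $G$. Call a set $H$ of $\lceil M/2\rceil$ pairs *compressible* if some subspace $V$ of dimension at most $k$ satisfies

$$
\sup_{z\in\mathcal Z}\min_{v\in V}\frac1R\sum_{r\text{ in a pair of }H}|z_r-v_r|\le\frac{1600\,G}\eta .
$$

With probability at least $19/20$, the posterior expectation of $\sup_{z\in\mathcal Z}[\rho_{\widehat{\mathcal D}}(z)-f\cdot z]^+$ is at most $20G$. We combine this with Proposition 3. With probability at least $11/20$, there are at least $\lceil M/2\rceil$ undecided pairs, and every set of that many undecided pairs is compressible.

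Whenever there are enough undecided pairs, draw $H$ uniformly among the sets of $\lceil M/2\rceil$ of them. The law of $(X_1,\dots,X_M)$ is exchangeable. Conditionally on being drawn, $H$ is therefore uniform among all sets of $\lceil M/2\rceil$ pairs. Compressibility does not depend on the sample, so at least a fraction $11/20$ of all such sets are compressible.

Now order the pairs uniformly at random. With positive probability, the first $\lceil M/2\rceil$ and the last $\lceil M/2\rceil$ pairs both form compressible sets. Use the first subspace on the first set and the second subspace on the remaining pairs. Add one dimension for a possible unpaired scenario. This gives $\omega_{2k+1}(\mathcal Z)\le3200\,G/\eta$, which is the lower bound.

For the upper bound, let $L=\ln(4R/\alpha)$. We use Bernstein's inequality in the following form. Suppose that $N$ independent centered variables have variance at most $s^2$ and absolute value at most $B$. Then their average exceeds $\sqrt{2s^2L/N}+2BL/(3N)$ with probability at most $e^{-L}$.

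If $RL\le bN$, let

$$
K=\big\{p\ge0:\|p-\hat f\|_\infty\le3\sqrt{bL/(RN)}\big\}.
$$

Otherwise, let $K=[0,b/R]^R$. In both cases $f\in K$ with probability at least $1-\alpha/2$, and the sides of $K$ have length at most $6b\sqrt L\,\eta/R$.

Take any rule $\mathcal D^*$ of level $\alpha/2$. Let $V$ be spanned by the constants and any subspace of dimension at most $k-1$. If $\mathcal D^*\cap K$ is nonempty, apply Proposition 1 to it and output the resulting set. Otherwise, output one point of $\mathcal D^*$. The new rule has level $\alpha$ and $\kappa\le k$. By (2), its worst-case expectation exceeds that of $\mathcal D^*$ by at most $6b\sqrt L\,\eta\min_{v\in V}\|z-v\|_1/R$. Taking infima over $V$ and $\mathcal D^*$ completes the proof. ∎

### 3.2 Lipschitz and Convex Costs

Let the scenarios be the grid $\{1/n,\dots,1\}^m$, so that $R=n^m$. Let $\mathcal Z_1$ consist of the restrictions to the grid of functions on $[0,1]^m$ that are 1-Lipschitz in the Euclidean norm. Define $\mathcal Z_2$ in the same way from convex 1-Lipschitz functions. After scaling, $\mathcal Z_2$ contains the finite recourse costs of linear programs whose right-hand sides are affine in the uncertain parameter.

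**Theorem 4.** *There are constants $c,C>0$, depending only on $m$ and $b$, with the following property. Suppose that Assumption 1 holds, $0<\alpha\le1/20$, $k\ge2$, and $k\ln(2k/\alpha)\le cR$. For $\mathcal Z=\mathcal Z_s$ with $s\in\{1,2\}$,*

$$
\max\{G_\infty(\alpha),\ c\,\eta\,k^{-s/m}\}\le G_k(\alpha)\le G_\infty(\alpha/2)+C\,\eta\,k^{-s/m}.
$$

*Proof.* In both parts, we partition $(0,1]^m$ into $J=\ell^m$ half-open cubes of side $h=1/\ell$, with centers $x_j$. The constant $C$ may change from line to line.

For the lower bound, we estimate the width by the classical bump construction. Take the least $\ell$ with $J\ge4k+4$. For small $c$, we have $\ell\le n/4$. Fix a smooth function $\chi\ge0$ that is supported in $(-1/2,1/2)^m$ and equals one on $[-1/4,1/4]^m$. For a sufficiently small $c_1=c_1(m)>0$, all functions

$$
z^\varepsilon(x)=z^0(x)+c_1h^s\sum_j\varepsilon_j\,\chi\Big(\frac{x-x_j}h\Big),\qquad z^0(x)=\frac{\|x\|_2^2}{4\sqrt m},\quad\varepsilon\in[-1,1]^J,
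$$

belong to $\mathcal Z_s$. Indeed, the gradients of both terms have norm at most $1/2$. For $s=2$, the Hessian of $z^0$ dominates that of the perturbation.

Let $\dim V\le2k+1$. For $t\in[-1,1]^J$, let $y(t)\in\mathbb R^R$ equal $t_j$ on cube $j$. Orthogonality of $y(t)$ to $V$ and $z^0$ imposes at most $2k+2$ equations. A vertex of the resulting polytope has at least $J/2$ coordinates equal to $\pm1$. Each bump equals one on at least $(n/4\ell)^m$ grid points. With $\varepsilon=\operatorname{sign}t$, every $v\in V$ therefore satisfies

$$
\|z^\varepsilon-v\|_1\ge y(t)\cdot z^\varepsilon\ge c_1h^sR/(2\cdot4^m).
$$

Theorem 3 now gives the lower bound.

For the upper bound, first suppose that $k\ge m+2$. Take the largest $\ell$ with $(m+2)J\le k$, and let $V$ consist of the vectors that are affine on each cube. We claim that every $z\in\mathcal Z_s$ has an approximation $v\in V$ with

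$$
\sum_{j=1}^J\max_{r\text{ in cube }j}|z_r-v_r|\le CJh^s.\tag{8}
$$

For $s=1$, use the values at the centers. For $s=2$, extend $z$ to a convex 1-Lipschitz function on $\mathbb R^m$, and use a supporting affine function at each $x_j$. The error is convex and nonnegative, and cube $j$ lies in the convex hull of the points $x_j\pm mhe_i$. The error on that cube is thus at most

$$
\sum_{i=1}^m\big[z(x_j+mhe_i)-2z(x_j)+z(x_j-mhe_i)\big].
$$

Along a line of centers in direction $i$, the $i$th terms telescope to at most $2m$ first differences, each bounded by $mh$. There are $\ell^{m-1}$ lines in each direction. The total is at most $2m^3Jh^2$, which proves (8).

Each cube contains at most $\nu=2^mR/J$ scenarios. If $N\le R$, take $K=[0,b/R]^R$. If $N>R$, put $L=\nu\ln2+\ln(2J/\alpha)$ and take

$$
K=\Big\{p\in[0,1]^R:\sum_{r\text{ in cube }j}|p_r-\hat f_r|\le\sqrt{\frac{2b\nu L}{RN}}+\frac{4L}{3N}\ \text{ for all }j\Big\}.
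$$

Apply Bernstein's inequality to every sign pattern on every cube, with variance bound $b\nu/R$ and $B=2$. A union bound gives $f\in K$ with probability at least $1-\alpha/2$. The condition on $k$ gives $L\le CR/J$.

In both cases, any two points of $K$ differ by at most $C\eta/J$ in the $\ell_1$ norm on each cube. We now repeat the construction in Theorem 3 with this $K$ and $V$. It uses at most $(m+2)J\le k$ variables. By (2) and (8), it adds at most $C\eta h^s$ to the worst-case expectation of any $z\in\mathcal Z_s$.

Finally, if $2\le k<m+2$, use one cube and let $V$ consist of the constants. This uses at most two variables and adds at most $C\eta$. ∎

For $N\le R$, the term $c\,\eta\,k^{-s/m}$ does not decrease with $N$. The consistency proved in [10] therefore cannot be made uniform in $R$ on these classes by any confidence regions with a bounded number of auxiliary variables.

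## 4 Hydrothermal Scheduling with Few Auxiliary Variables

In this section, we show that the loss occurs in the optimal value of the model tested in [10], on an instance fixed before the data are drawn.

### 4.1 Problem Formulation

There is one reservoir and one thermal generator. At stage $t$, the nonnegative decisions are hydro generation $x_t^h$, thermal generation $x_t^g$, unserved load $x_t^p$, spillage $x_t^s$, and storage $x_t^v$. Given the load $\theta_t\ge0$ and the inflow $\xi_t$, they satisfy

$$
x_t^h+x_t^g+x_t^p=\theta_t,\qquad x_t^v+x_t^h+x_t^s=x_{t-1}^v+\xi_t,\qquad x_t^g\le\overline G,\qquad\underline x\le x_t^v\le\overline x .
$$

The stage cost is $c_t^gx_t^g+c_t^px_t^p$, with unit costs in $[0,1]$. The initial storage lies in $[\underline x,\overline x]$, and $\xi_1\ge0$ is known.

For $t=2,\dots,T$, the inflows are independent with distributions $f^t\in\mathcal F$ on $\{1/R,\dots,1\}$. Each stage has $N$ observations, independent across stages, and $\widehat{\mathcal D}^t$ is built from those of stage $t$. We call the rules *admissible* if every set has $\kappa\le k$ and, for all choices of the $f^t$,

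$$
\mathbb P\big(f^t\in\widehat{\mathcal D}^t\text{ for all }t\big)\ge0.95.
$$

Let $\widehat{\mathrm{OPT}}$ be the optimal nested worst-case cost, and let $\mathrm{OPT}$ be the optimal expected cost under the true distributions.

### 4.2 Error Bounds

**Theorem 5.** *Let $T\ge2$. There are constants $c,C>0$, depending only on $b$, such that the following hold.*

*(a) Let $1\le k\le R/18$. For all admissible rules, there are an instance and distributions $f^t\in\mathcal F$ with*

$$
\mathbb E|\widehat{\mathrm{OPT}}-\mathrm{OPT}|\ge c\,(T-1)\,\eta/k^2 .
$$

*(b) Let $k\ge2$ and $k\ln(40kT)\le cR$. There are admissible rules such that, for all instances and all $f^t\in\mathcal F$,*

$$
\mathbb E|\widehat{\mathrm{OPT}}-\mathrm{OPT}|\le C\,(T-1)\big(\eta/k^2+\sqrt{(\ln T)/N}\big).
$$

*Proof.* (a) Take $\underline x=\overline x$ and $c_t^g=c_t^p=1$. The optimal stage cost is $z^{\theta_t}(\xi_t)$, where $z^\theta(\xi)=[\theta-\xi]^+$. We first show that, whenever $|I|\ge R/3$ and $\dim V\le k$,

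$$
\int_0^1\min_{v\in V}\sum_{r\in I}|z^\theta_r-v_r|\,d\theta\ge\frac R{2\cdot36^3k^2}.\tag{9}
$$

Let $g=\lfloor|I|/(6k)\rfloor\ge R/(36k)$. Choose $2k$ disjoint groups, each consisting of $3g$ consecutive elements of $I$. Within a group, form the $g$ triples at positions $i,g+i,2g+i$. To a triple of inflows $\xi<\xi'<\xi''$, assign the coefficients $(\lambda,-1,1-\lambda)$, where $\xi'=\lambda\xi+(1-\lambda)\xi''$. These coefficients define a vector $y^j$ supported on group $j$, with $\|y^j\|_\infty\le1$.

The vector $y^j$ annihilates affine functions. Hence $y^j\cdot z^\theta=0$ unless $\theta$ lies in the interval $E_j$ spanned by group $j$. Since $\int_0^1z^\theta(\xi)\,d\theta=(1-\xi)^2/2$,

$$
\int_{E_j}y^j\cdot z^\theta\,d\theta=\frac12\sum_{\text{triples}}(\xi'-\xi)(\xi''-\xi')\ge\frac{g^3}{2R^2}.
$$

Project the vectors $y^j$ orthogonally onto $V$. Among the projections, choose a basis of their span with maximum volume, indexed by a set $S$ with $|S|\le k$. By Cramer's rule, each $j\notin S$ has coefficients $|\beta_i|\le1$ such that

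$$
y=y^j-\sum_{i\in S}\beta_iy^i\in V^\perp .
$$

The groups are disjoint, so $y$ is supported on $I$ and $\|y\|_\infty\le1$. For $\theta\in E_j$, the integrand in (9) is at least $y\cdot z^\theta=y^j\cdot z^\theta$. Summing over the at least $k$ disjoint intervals $E_j$ with $j\notin S$ proves (9).

Each stage rule has level $1/20$, and the event in Proposition 3 gives $|I|\ge M\ge R/3$. Average (7) over the sample and over uniform $\theta\in[0,1]$, and apply (9). For each $t$, we obtain a fixed load $\theta_t$ and a fixed $f^t$ of the form (6) such that

$$
\mathbb E\big[\mathbf 1\{f^t\in\widehat{\mathcal D}^t\}\,\Gamma_t\big]\ge c_2\eta/k^2,\qquad
\Gamma_t=\rho_{\widehat{\mathcal D}^t}(z^{\theta_t})-f^t\cdot z^{\theta_t},
$$

where $c_2>0$ is an absolute constant.

For this instance, $\widehat{\mathrm{OPT}}-\mathrm{OPT}=\sum_t\Gamma_t$. When all stages are covered, every $\Gamma_t$ is nonnegative. Coverage at the stages other than $t$ is independent of the stage-$t$ sample and has probability at least $0.95$. Thus $\mathbb E|\sum_t\Gamma_t|\ge0.95\,c_2(T-1)\eta/k^2$.

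(b) Put $\alpha=1/(20T)$. At each stage, start from the Kolmogorov ball of radius $\sqrt{\ln(4/\alpha)/(2N)}$ around the empirical distribution. The Dvoretzky–Kiefer–Wolfowitz inequality [13] states that the Kolmogorov distance between the empirical and true distributions exceeds $\varepsilon$ with probability at most $2e^{-2N\varepsilon^2}$. The ball therefore has level $\alpha/2$, and this distance has expectation $O(N^{-1/2})$.

Apply the construction in Theorem 4 with $m=1$ and $s=2$. The resulting rules are admissible. Each output contains a point of the ball, and on $\mathcal Z_2$ its worst-case expectation exceeds that of the ball by at most $C\eta/k^2$. Expectations of a 1-Lipschitz function on $[0,1]$ differ by at most the Kolmogorov distance. It follows that

$$
\epsilon_t=\sup_{z\in\mathcal Z_2}|\rho_{\widehat{\mathcal D}^t}(z)-f^t\cdot z|
\quad\text{satisfies}\quad
\mathbb E\epsilon_t\le C\big(\eta/k^2+\sqrt{(\ln T)/N}\big).
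$$

The true value function $Q_t$ is convex in the available water $x_{t-1}^v+\xi_t$. It is also 1-Lipschitz, by backward induction. Additional water can be spilled. Missing water can be taken from spillage, from storage, or from hydro generation by leaving load unserved, each at a cost of at most one per unit. As a function of the inflow, $Q_t$ therefore belongs to $\mathcal Z_2$.

Minimization and worst-case expectation are nonexpansive in the supremum norm. Stage $t$ thus adds at most $\epsilon_t$ to the uniform distance between the robust and true cost-to-go functions. Hence $|\widehat{\mathrm{OPT}}-\mathrm{OPT}|\le\sum_t\epsilon_t$. ∎

Note that $\eta\sqrt N=\min\{R,N\}^{1/2}$. For a fixed horizon and large $R$, an expected error of $O(N^{-1/2})$, with a constant independent of $R$, is thus attainable exactly when $k$ is at least of order $\min\{R,N\}^{1/4}$. With the single variable of [10], every admissible choice of sets has worst-case error at least of order $\min\{R,N\}^{1/2}$ times this rate.

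## 5 Conclusion

In this paper, we determined limits of scenario-separable reformulations for distributionally robust multistage programs. The one-variable reformulation of [10] already covers every ambiguity set that one variable can represent. For confidence regions over distributions of bounded density, the benefit of further variables is governed by the Kolmogorov widths of the costs, and boxes with moment constraints are nearly optimal. Two questions remain open: the sharp logarithmic factor for a general cost class, and the analogue of Theorem 2 for large radii.

## References

[1] K.-M. Aigner, S. Denzler, F. Liers, S. Pokutta, and K. Sharma. Scenario reduction for distributionally robust optimization. arXiv:2503.11484, 2025.

[2] J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1, 1976.

[3] A. Ben-Tal, D. den Hertog, A. De Waegenaere, B. Melenberg, and G. Rennen. Robust solutions of optimization problems affected by uncertain probabilities. *Management Science*, 59, 2013.

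[4] J. Duchi, P. Glynn, and H. Namkoong. Statistics of robust optimization: A generalized empirical likelihood approach. *Mathematics of Operations Research*, 46, 2021.

[5] D. Duque and D. Morton. Distributionally robust stochastic dual dynamic programming. *SIAM Journal on Optimization*, 30, 2020.

[6] P. Embrechts, T. Mao, Q. Wang, and R. Wang. Bayes risk, elicitability, and the Expected Shortfall. *Mathematical Finance*, 31, 2021.

[7] J. Finocchiaro, R. Frongillo, and B. Waggoner. Unifying lower bounds on prediction dimension of convex surrogates. *NeurIPS*, 2021.

[8] R. Frongillo and I. Kash. Elicitation complexity of statistical properties. *Biometrika*, 108, 2021.

[9] V. Guigues, A. Shapiro, and Y. Cheng. Risk-averse stochastic optimal control: An efficiently computable statistical upper bound. arXiv:2112.09757, 2021.

[10] J. Huang, K. Zhou, and Y. Guan. A study of distributionally robust multistage stochastic optimization. arXiv:1708.07930, 2017.

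[11] R. Jiang and Y. Guan. Risk-averse two-stage stochastic program with distributional ambiguity. *Operations Research*, 66, 2018.

[12] V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.

[13] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1990.

[14] A. Philpott, V. de Matos, and E. Finardi. On solving multistage stochastic programs with coherent risk measures. *Operations Research*, 61, 2013.

[15] A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.

[16] J. Plesník. A heuristic for the p-center problem in graphs. *Discrete Applied Mathematics*, 17, 1987.

[17] H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 17, 2016.

[18] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

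[19] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2, 2000.

[20] N. Rujeerapaiboon, K. Schindler, D. Kuhn, and W. Wiesemann. Scenario reduction revisited: Fundamental limits and guarantees. arXiv:1701.04072, 2017.

[21] A. Shapiro. Analysis of stochastic dual dynamic programming method. *European Journal of Operational Research*, 209, 2011.

[22] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[23] S. Zhang and X. A. Sun. On distributionally robust multistage convex optimization: New algorithms and complexity analysis. arXiv:2010.06759, 2020.
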